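\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hereditary saddle representations\\ of positively homogeneous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A saddle representation of a positively homogeneous function by a two-index family of linear functions is called hereditary if min-max and max-min also coincide on every finite rectangular block of the family. We prove that every continuous positively homogeneous function on $\R^n$ has a hereditary saddle representation in which each row and each column is bounded. This strengthens a theorem of Gorokhovik and Trafimovich. Their theorem on Lipschitz functions, which gives a bounded family, can be strengthened in the same way if and only if $n\le2$. In the plane the best bound equals the Lipschitz constant. In any dimension, a bounded hereditary representation forces the Clarke subdifferential to be a point or a segment almost everywhere. For $n\ge3$, a modulus of continuity of the gradient guarantees such a representation only if it makes the gradient Lipschitz on the sphere, and the worst error in approximating $1$-Lipschitz functions by hereditary families bounded by $M$ has exact order $1/M$.

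\medskip\noindent
\textbf{Keywords} Positively homogeneous functions $\cdot$ Saddle representation $\cdot$ Absolutely determined matrices $\cdot$ Clarke subdifferential $\cdot$ Difference sublinear functions

\smallskip\noindent
\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J35 $\cdot$ 26B25
\end{abstract}

\section{Introduction}

Directional derivatives of nonsmooth functions are positively homogeneous (p.h.), and dual optimality conditions depend on expressing them through linear functions. Demyanov and Rubinov \cite{DR} showed that a continuous p.h. function is both an infimum of sublinear functions and a supremum of superlinear ones. Gorokhovik and Trafimovich \cite{GT} merged the two descriptions into a \emph{saddle representation}: a single array of linear functions whose inf-sup and sup-inf both equal the given function. They also identified the arrays that correspond to Lipschitz, difference sublinear and piecewise linear functions. Schwanke \cite{Sch} has since used these representations in the functional calculus of vector lattices.

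The array is usually infinite, and to compute with it one keeps finitely many rows and columns. This may destroy the equality of min-max and max-min. For continuous and Lipschitz functions the entries in \cite{GT} come from separate applications of a separation theorem, and nothing ties them together. The arrays of differences $b_s-c_i$, used there for difference sublinear functions, behave better: the equality holds whichever rows and columns are kept. We ask which functions can be represented so that the saddle property is inherited by every finite block. In the language of differential games, the Isaacs condition should survive every restriction of the players to finite sets of controls.

Related properties of arrays have been studied in two other areas. Shapley \cite{Sha} proved that a real matrix has a saddle point if all its $2\times2$ submatrices do. Gurvich and Libkin \cite{GL} studied such matrices under the name \emph{absolutely determined}, and Boros, Gurvich, Makino and Papp \cite{BGMP} characterized the analogous game forms. In discrete differential geometry, Bobenko, Pottmann and R\"orig \cite{BPR} classified the nets in general position all of whose parameter rectangles are planar. These works describe arrays. To our knowledge, the functions that such arrays represent have not been considered. We decide, for each of the four classes treated in \cite{GT}, whether the representation theorem remains true with heredity added, and we measure the failure in the one case where it does not. No general position assumption is made.

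\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Sigma$ is the unit sphere of $\R^n$. A function $p:\R^n\to\R$ is p.h. if $p(\lambda x)=\lambda p(x)$ whenever $\lambda>0$. As in \cite{GT}, we write
\[
\mathcal{PL}(\R^n)\subset\cP_{DC}(\R^n)\subset\cP_L(\R^n)\subset\cP_C(\R^n)
\]
for the spaces of piecewise linear, difference sublinear, Lipschitz and continuous p.h. functions. We put $\|p\|_C=\max_\Sigma|p|$.

A family $\{a_{is}\in\R^n\mid i\in I,\ s\in S\}$ is a \emph{saddle representation} of $p$ if
\begin{equation}\label{saddle}
p(x)=\inf_{i\in I}\sup_{s\in S}\ip{a_{is}}{x}=\sup_{s\in S}\inf_{i\in I}\ip{a_{is}}{x}\qquad\forall\,x\in\R^n.
\end{equation}
The index $i$ labels \emph{rows} and $s$ labels \emph{columns}. A \emph{block} is the restriction of the family to a nonempty product $I'\times S'\subset I\times S$.

\begin{proposition}[{\cite[Theorems 1--4]{GT}}]\label{pGT}
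A function $p:\R^n\to\R$ belongs to
\begin{itemize}
\item[(i)] $\cP_C(\R^n)$ iff it has a saddle representation in which each row and each column is a bounded set;
\item[(ii)] $\cP_L(\R^n)$ iff it has a bounded saddle representation;
\item[(iii)] $\cP_{DC}(\R^n)$ iff it has a saddle representation $a_{is}=b_s-c_i$ with $\{b_s\}$ and $\{c_i\}$ bounded;
\item[(iv)] $\mathcal{PL}(\R^n)$ iff it has a finite saddle representation, which can then be taken of the form in (iii).
\end{itemize}
\end{proposition}

We call a family \emph{hereditary} if every finite block satisfies
\begin{equation}\label{her}
\min_{i\in I'}\max_{s\in S'}\ip{a_{is}}{x}=\max_{s\in S'}\min_{i\in I'}\ip{a_{is}}{x}\qquad\forall\,x\in\R^n.
\end{equation}
The following criterion is Shapley's theorem \cite{Sha} applied in all directions $x$. We include its short proof.

\begin{proposition}\label{pcrit}
For a family $\{a_{is}\}$ the following are equivalent:
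\begin{itemize}
\item[(i)] the family is hereditary;
\item[(ii)] for all $i,j\in I$ and $s,t\in S$, the diagonals $[a_{is},a_{jt}]$ and $[a_{it},a_{js}]$ intersect;
\item[(iii)] for all $i,j\in I$, $s,t\in S$ and $x\in\R^n$,
\begin{equation}\label{cross}
\max\{\ip{a_{it}}{x},\ip{a_{js}}{x}\}\ge\min\{\ip{a_{is}}{x},\ip{a_{jt}}{x}\}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Two segments are disjoint exactly when a linear function separates them strictly, so (ii) and (iii) are equivalent. On the block $\{i,j\}\times\{s,t\}$, the max-min is at most the left side of \eqref{cross} and the min-max is at least the right side. Hence (i) implies (iii).

Assume (iii), and suppose that on a finite block a number $\lambda$ lies strictly between the max-min and the min-max at $x$. The sets $S_i=\{s\in S'\mid\ip{a_{is}}{x}>\lambda\}$, $i\in I'$, are nonempty. They are totally ordered by inclusion, since $s\in S_i\setminus S_j$ and $t\in S_j\setminus S_i$ would violate \eqref{cross}. So they have a common element, and the max-min exceeds $\lambda$. This is a contradiction.
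\end{proof}

In particular, every family
\begin{equation}\label{frac}
a_{is}=\frac{b_s-c_i}{\beta_s+\gamma_i},\qquad b_s,c_i\in\R^n,\quad\beta_s,\gamma_i>0,
\end{equation}
is hereditary. Indeed,
\[
(\beta_s+\gamma_i)a_{is}+(\beta_t+\gamma_j)a_{jt}=(\beta_t+\gamma_i)a_{it}+(\beta_s+\gamma_j)a_{js},
\]
and the weights on the two sides have the same sum. Families of this form are projective translation nets in the sense of \cite[Theorem 2.4]{BPR}. The case $\beta_s=\gamma_i=1/2$ shows that heredity may be added to statements (iii) and (iv) of Proposition~\ref{pGT}. It remains to examine (i) and (ii).

For $M>0$, let $\cH_M(\R^n)$ be the set of functions that have a hereditary saddle representation with $\|a_{is}\|\le M$ for all $i,s$. Let $\cH(\R^n)$ be the union of these sets. Functions in $\cH_M(\R^n)$ are $M$-Lipschitz, so
\begin{equation}\label{chain}
\cP_{DC}(\R^n)\subset\cH(\R^n)\subset\cP_L(\R^n).
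\end{equation}
For $n=1$ the three classes coincide, because every p.h. function on the line is piecewise linear. Our main results are that heredity may always be added to (i), and that it may be added to (ii) exactly when $n\le2$.

\section{Main results}

\begin{theorem}\label{tcont}
A function $p:\R^n\to\R$ is p.h. and continuous if and only if it has a hereditary saddle representation in which each row and each column is bounded. The representation can be taken of the form \eqref{frac}.
\end{theorem}

\begin{proof}
Sufficiency is part of Proposition~\ref{pGT}. For necessity we follow the sandwich scheme of \cite{GT}, but use only majorants and minorants whose subdifferentials are balls. For these the separating linear function can be written explicitly.

Let $p\in\cP_C(\R^n)$. For pairs $s=(b,\beta)$ and $i=(c,\gamma)$ in $\R^n\times(0,1]$ put
\[
\psi_s(x)=\frac{\ip bx-\|x\|}{\beta},\qquad\varphi_i(x)=\frac{\|x\|-\ip cx}{\gamma}.
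\]
Let $S=\{s\mid\psi_s\le p\}$ and $I=\{i\mid\varphi_i\ge p\}$. We claim that
\begin{equation}\label{exh}
\sup_{s\in S}\psi_s=p=\inf_{i\in I}\varphi_i.
\end{equation}
Fix $z\in\Sigma$ and $\lambda<p(z)$, and take $b=(1+\beta\lambda)z$. Then
\[
\psi_s(x)=\lambda-\tfrac12(\beta^{-1}+\lambda)\|x-z\|^2\qquad\forall\,x\in\Sigma.
\]
We have $p>\lambda$ on a neighborhood of $z$ in $\Sigma$. For small $\beta$, the function $\psi_s$ is at most $\lambda$ on this neighborhood and at most $-\|p\|_C$ on the rest of $\Sigma$. Thus $s\in S$ and $\psi_s(z)=\lambda$. This proves the first equality in \eqref{exh}. The second follows by applying the first to $-p$.

Define $a_{is}=(b-c)/(\beta+\gamma)$ on $I\times S$. This family has the form \eqref{frac} and is therefore hereditary. The inequalities defining $S$ and $I$ give $\|b\|,\|c\|\le1+\|p\|_C$. Hence $\|a_{is}\|\le2(1+\|p\|_C)/\max\{\beta,\gamma\}$, and each row and each column is bounded. Finally,
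\[
\ip{a_{is}}x=\frac{\beta\psi_s(x)+\gamma\varphi_i(x)}{\beta+\gamma}\in[\psi_s(x),\varphi_i(x)].
\]
Together with \eqref{exh} this yields
\[
p(x)\le\sup_s\inf_i\ip{a_{is}}x\le\inf_i\sup_s\ip{a_{is}}x\le p(x).\qedhere
\]
\end{proof}

\begin{remark}
Given $\varepsilon>0$, compactness of $\Sigma$ provides finite sets $I_0$ and $S_0$ with $\min_{I_0}\varphi_i\le p+\varepsilon$ and $\max_{S_0}\psi_s\ge p-\varepsilon$ on $\Sigma$. Every finite block containing $I_0\times S_0$ is then an exact saddle representation of a piecewise linear function within $\varepsilon$ of $p$. Further rows and columns can be added in any order without changing the existing entries.
\end{remark}

To treat bounded families, it is convenient to index rows and columns by the points at which they are optimal.

\begin{proposition}\label{pnormal}
A function $p:\R^n\to\R$ belongs to $\cH_M(\R^n)$ if and only if there is a hereditary family $\{a(y,z)\mid y,z\in\R^n\}$ such that, for all $y$ and $z$,
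\begin{equation}\label{normal}
\|a(y,z)\|\le M,\qquad\ip{a(y,z)}y\le p(y),\qquad\ip{a(y,z)}z\ge p(z).
\end{equation}
The set $\cH_M(\R^n)$ contains the pointwise limits of its sequences.
\end{proposition}

\begin{proof}
A family with \eqref{normal} satisfies \eqref{saddle}: at the point $x$, use the row $y=x$ and the column $z=x$. It therefore suffices to construct such a family when $p$ is the pointwise limit of a possibly constant sequence $p_k\in\cH_M(\R^n)$.

Take a hereditary representation of $p_k$ bounded by $M$. For each $y$ choose a row whose supremum at $y$ is at most $p_k(y)+1/k$. For each $z$ choose a column whose infimum at $z$ is at least $p_k(z)-1/k$. Let $a_k(y,z)$ be the entry in this row and column. By Tychonoff's theorem, the sequence $(a_k)$ has a cluster point $a$ in the topology of pointwise convergence. Each instance of \eqref{cross} or \eqref{normal} is a closed condition on finitely many entries, and $a_k$ satisfies it up to an error tending to zero. Hence $a$ satisfies it.
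\end{proof}

\begin{theorem}\label{tplane}
A function $p:\R^2\to\R$ belongs to $\cH_M(\R^2)$ if and only if it is p.h. and $M$-Lipschitz. In particular, $\cH(\R^2)=\cP_L(\R^2)$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. By Proposition~\ref{pnormal}, applied to the functions $(1-1/k)p$, we may assume that $p$ has Lipschitz constant $L<M$. We shall place all entries on the circle of radius $M$.

Put $e(\theta)=(\cos\theta,\sin\theta)$, $P(\theta)=p(e(\theta))$ and $\sigma(\theta)=\arccos(P(\theta)/M)\in(0,\pi)$. The function $\sigma$ is Lipschitz. Wherever $P'$ exists we have $P^2+P'^2=\|\nabla p\|^2\le L^2$, and so
\[
\sigma'^2=\frac{P'^2}{M^2-P^2}\le\frac{L^2-P^2}{M^2-P^2}\le\frac{L^2}{M^2}<1.
\]
Thus $\theta\mapsto\theta\pm\sigma(\theta)$ are increasing homeomorphisms of $\R$. The formula $T(\theta-\sigma(\theta))=\theta+\sigma(\theta)$ defines an increasing homeomorphism $T$ with
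\[
v<T(v)<v+2\pi,\qquad T(v+2\pi)=T(v)+2\pi.
\]

Let $I=S=\R/2\pi\mathbb Z$. For a row $u$ and a column $v$, choose real representatives with $T(v)-2\pi\le u<T(v)$. They are unique up to a common shift by a multiple of $2\pi$, so either one can be prescribed. Define
\[
a_{uv}=\begin{cases}Me(u),&v\le u<T(v),\\ Me(v),&T(v)-2\pi\le u<v.\end{cases}
\]
We say that the entry is \emph{owned} by its row in the first case and by its column in the second.

To check \eqref{saddle} at $x=e(\theta)$, let $v_0=\theta-\sigma(\theta)$ and $u_0=T(v_0)$. The number $\ip{Me(w)}x=M\cos(w-\theta)$ is at least $p(x)$ for $w\in[v_0,u_0]$ and at most $p(x)$ for $w\in[u_0,v_0+2\pi]$. Every entry of the column $v_0$ has its angle in the first interval. An entry of the row $u_0$ has either the angle $u_0$, or an angle $v$ with $T(v)-2\pi\le T(v_0)<v$, that is, $u_0<v\le v_0+2\pi$. So its angle lies in the second interval. This proves \eqref{saddle}.

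It remains to show that the diagonals of a block $\{u,u'\}\times\{v,v'\}$ intersect. If a row or a column owns both of its entries in the block, these entries coincide and give a common point of the diagonals. Otherwise each of the two rows and two columns owns exactly one entry. After renaming the columns, $u$ owns $a_{uv}$, $v'$ owns $a_{uv'}$, $u'$ owns $a_{u'v'}$, and $v$ owns $a_{u'v}$. Choose successively representatives $v,u,v',u'$, and a second representative $v''$ of $v$, so that
\[
v\le u<T(v),\quad T(v')-2\pi\le u<v',\quad v'\le u'<T(v'),\quad T(v'')-2\pi\le u'<v''.
\]
The first two relations give $T(v')<T(v+2\pi)$, hence $v'<v+2\pi$. The last two give $v''<v'+2\pi$ in the same way. Therefore $v<v''<v+4\pi$, which forces $v''=v+2\pi$. We obtain
\[
v\le u<v'\le u'<v+2\pi.
\]
Hence the chords $[Me(u),Me(u')]$ and $[Me(v),Me(v')]$ intersect. They are the diagonals of the block.
\end{proof}

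\begin{remark}
Theorems~\ref{tcont} and~\ref{tplane} become false if the minimax equality is required of infinite blocks too. Let $p\in\cP_L(\R^n)$ have no directional derivative at some $x$ in some direction $\xi$; such functions exist for $n\ge2$. Choose $\tau_k>0$ with $\tau_{k+1}/\tau_k\to0$ so that $(p(x+\tau_k\xi)-p(x))/\tau_k$ tends to $d_1$ along odd $k$ and to $d_2>d_1$ along even $k$. In any saddle representation of $p$, pick a row $i_k$ for odd $k$ and a column $s_k$ for even $k$, optimal at $x+\tau_k\xi$ within $\tau_k^2$. Then
\[
(\tau_l-\tau_k)\ip{a_{i_ks_l}}\xi\ge p(x+\tau_l\xi)-p(x+\tau_k\xi)-\tau_k^2-\tau_l^2.
\]
As $k,l\to\infty$, it follows that $\ip{a_{i_ks_l}}\xi\ge d_2-o(1)$ for $l<k$ and $\ip{a_{i_ks_l}}\xi\le d_1+o(1)$ for $l>k$. On the block formed by all sufficiently large indices, the inf-sup at $-\xi$ therefore exceeds the sup-inf.
\end{remark}

We turn to higher dimensions. The \emph{Clarke subdifferential} $\partial_{Cl}p(x)$ of a Lipschitz function is the compact convex set with support function
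\[
p^\circ(x;v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{p(y+\tau v)-p(y)}\tau.
\]
It contains every limit of gradients of $p$ taken at points tending to $x$ \cite{Cla}.

\begin{theorem}\label{tclarke}
If $p\in\cH(\R^n)$, then $\dim\partial_{Cl}p(x)\le1$ for almost every $x\in\R^n$.
\end{theorem}

\begin{proof}
Take a family $a(y,z)$ as in Proposition~\ref{pnormal}. By \eqref{normal},
\begin{equation}\label{incr}
p(z)-p(y)\le\ip{a(y,z)}{z-y}.
\end{equation}
Define
\[
h(x,v)=\lim_{r\downarrow0}\ \sup\{\ip{a(y,z)}v\mid\|y-x\|<r,\ \|z-x\|<r\}.
\]
This function is finite, sublinear in $v$ and upper semicontinuous in $x$. Let $K(x)$ be the compact convex set with support function $h(x,\cdot)$. Inequality \eqref{incr} gives $p^\circ\le h$, so $\partial_{Cl}p(x)\subset K(x)$.

The map $x\mapsto h(x,\cdot)$ into the separable space $C(\Sigma)$ is Borel measurable. It is therefore approximately continuous almost everywhere \cite[2.9.13]{Fed}. By Rademacher's theorem, $p$ is differentiable almost everywhere. Fix a point $x_0$ with both properties and put $K=K(x_0)$. We show that $\dim K\le1$. After subtracting $\nabla p(x_0)$ from all entries and the corresponding linear function from $p$, we may assume $\nabla p(x_0)=0$.

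Say that a sequence $(y_k)$ has \emph{velocity} $y$ if $y_k=x_0+y/k+o(1/k)$. If $(y_k)$ and $(z_k)$ have velocities $y$ and $z$, then $k(p(z_k)-p(y_k))\to0$. By \eqref{incr} and the definition of $K$, every cluster point $c$ of $a(y_k,z_k)$ then satisfies
\begin{equation}\label{cluster}
c\in K,\qquad\ip c{z-y}\ge0.
\end{equation}

\emph{Claim. If $b$ is an exposed point of $K$ and $\ip b{z-y}>0$, then there are sequences $(y_k)$ and $(z_k)$ with velocities $y$ and $z$ such that $a(y_k,z_k)\to b$.}

Let $v$ be such that $b$ is the only maximizer of $\ip\cdot v$ on $K$, and put $m=\ip bv=h(x_0,v)$. By approximate continuity, $h(x,v)\to m$ as $x\to x_0$ within a set of density one at $x_0$. This set contains sequences $(\bar y_k)$ and $(\bar z_k)$ with velocities $y$ and $z$. By the definition of $h$, there are $y_k,y_k'$ within $k^{-2}$ of $\bar y_k$, and $z_k,z_k'$ within $k^{-2}$ of $\bar z_k$, such that
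\[
\ip{a(y_k,y_k')}v\ge m-o(1),\qquad\ip{a(z_k',z_k)}v\ge m-o(1).
\]
Now \eqref{cross} gives
\[
\max\{\ip{a(y_k,z_k)}v,\ \ip{a(z_k',y_k')}v\}\ge m-o(1).
\]
By \eqref{cluster}, the cluster points of $a(z_k',y_k')$ lie in the compact set $\{c\in K\mid\ip c{y-z}\ge0\}$, which does not contain $b$. So the second term of the maximum has upper limit less than $m$, and the first term has lower limit at least $m$. Every cluster point of the bounded sequence $a(y_k,z_k)$ lies in $K$, and must therefore equal $b$. The claim follows.

Suppose that $\dim K\ge2$. Since $K$ is the closed convex hull of its exposed points \cite[Section 18]{Roc}, it has two linearly independent exposed points $b_1,b_2$. Choose $\xi,\zeta\in\R^n$ with
\[
\ip{b_1}\xi=\ip{b_2}\xi=1,\qquad\ip{b_1}\zeta=2,\qquad\ip{b_2}\zeta=-2.
\]
Apply the claim to $b_1$ with $(y,z)=(\xi,\zeta)$, and to $b_2$ with $(y,z)=(\zeta+\xi,0)$. We get sequences with $a(y_k^1,z_k^1)\to b_1$ and $a(y_k^2,z_k^2)\to b_2$. By \eqref{cross},
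\[
\max\{\ip{a(y_k^1,z_k^2)}\xi,\ \ip{a(y_k^2,z_k^1)}\xi\}\ge1-o(1).
\]
In both of these entries, the velocity of the column minus that of the row is $-\xi$. By \eqref{cluster}, both terms have upper limit at most $0$. This contradiction proves the theorem.
\end{proof}

\begin{corollary}\label{csum}
For $n\ge3$, the class $\cH(\R^n)$ is not closed under addition, and both inclusions in \eqref{chain} are strict.
\end{corollary}

\begin{proof}
We use the classical construction of a Lipschitz function with a large Clarke subdifferential. Let $E\subset[0,1]$ be a measurable set such that $E$ and its complement both have positive measure in every subinterval of $[0,1]$. Put $F(\tau)=\int_{-\infty}^\tau\mathbf 1_E$. For $j=1,2$, let $p_j(x)=x_3F(x_j/x_3)$ if $x_3>0$, and $p_j(x)=0$ otherwise. Since $F$ is bounded and $F'$ vanishes outside $[0,1]$, each $p_j$ is a Lipschitz p.h. function of two coordinates. By Theorem~\ref{tplane}, it belongs to $\cH(\R^n)$.

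On the open cone $\{0<x_1<x_3,\ 0<x_2<x_3\}$, the first two coordinates of $\nabla(p_1+p_2)$ are almost everywhere $(\mathbf 1_E(x_1/x_3),\mathbf 1_E(x_2/x_3))$. In every ball in this cone, each of the four possible values is taken on a set of positive measure. Hence, throughout the cone, the projection of $\partial_{Cl}(p_1+p_2)(x)$ to these coordinates contains $[0,1]^2$. By Theorem~\ref{tclarke}, $p_1+p_2\notin\cH(\R^n)$. The two outer classes in \eqref{chain} are vector spaces, so neither equals $\cH(\R^n)$.
\end{proof}

The function $p_1$ also shows that the bound in Theorem~\ref{tclarke} cannot be lowered to $0$.

Theorem~\ref{tclarke} says nothing about continuously differentiable functions. For them we need a quantitative obstruction, which we obtain from the test function
\[
g(u_1,u_2)=\cos\bigl(\pi(u_2+\cos\pi u_1)\bigr).
\]
Its level curves are bent so that $g$ oscillates along every line. Below, $\R^2$ is identified with the plane of the first two coordinates of $\R^n$, and $\kappa_0=1/(50\cdot12^4)$.

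\begin{proposition}\label{pkey}
Let $n\ge3$, $q\in\cH_M(\R^n)$, $x_0\in\R^n$ and $\rho,\eta>0$, and let $N>12^4$ be an integer. If
\[
|q(x_0+\rho u)-\eta g(u)|\le\eta/8\qquad\forall\,u\in Q:=[-N,N]^2,
\]
then $M\ge\kappa_0N\eta/\rho$.
\end{proposition}

\begin{proof}
Let $Y=\{u\in Q\mid g(u)\le-1/2\}$ and $Z=\{u\in Q\mid g(u)\ge1/2\}$. Integration in $u_2$ shows that each set has area $4N^2/3$.

Every segment of length $5$ in $Q$ meets both $Y$ and $Z$. To see this, consider the phase $\vartheta=u_2+\cos\pi u_1$. If the vertical extent of the segment is at least $4$, the values of $\vartheta$ at its ends differ by at least $2$. Otherwise its horizontal extent is at least $3$, and it contains three points whose first coordinates are consecutive integers. The second difference of $\vartheta$ at these points is $\pm4$. In both cases $\vartheta$ covers an interval of length $2$, so $g$ takes the values $1$ and $-1$.

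Let $\{a_{is}\}$ be a hereditary representation of $q$ bounded by $M$. Row suprema and column infima are continuous functions, and $Q$ is compact. Hence there are Borel maps $y\mapsto i(y)$ and $z\mapsto s(z)$ on $Q$, each with finitely many values, such that the row $i(y)$ is optimal within $\eta/8$ at $x_0+\rho y$ and the column $s(z)$ is optimal within $\eta/8$ at $x_0+\rho z$. Let $\alpha(y,z)$ be the orthogonal projection of $(\rho/\eta)a_{i(y)s(z)}$ to $\R^2$. The family $\alpha$ is Borel, satisfies \eqref{cross}, and is bounded by $M'=M\rho/\eta$. Moreover,
\begin{equation}\label{half}
\ip{\alpha(y,z)}{z-y}\ge g(z)-g(y)-\tfrac12\ge\tfrac12\qquad\forall\,(y,z)\in Y\times Z.
\end{equation}

Fix a unit vector $\xi\in\R^2$, and put $A(y,z)=\ip{\alpha(y,z)}\xi$ and $\delta=1/50$. For $(y,z)\in Y\times Z$ and $0<\tau\le25$, inequality \eqref{half} gives
\begin{equation}\label{signs}
A(y,z)\ge\delta\ \text{ if }z=y+\tau\xi,\qquad A(y,z)\le-\delta\ \text{ if }z=y-\tau\xi.
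\end{equation}
We shall estimate in two ways the volume of
\[
B_\xi=\{(y,z)\in Y\times Z\mid|A(y,z)|<\delta\}\subset\R^4.
\]

\emph{Claim. No two points of $B_\xi$ differ by $\tau(\xi,-\xi)$ with $\tau\ge10$.}

Suppose that $(y,z)$ and $(y+\tau\xi,z-\tau\xi)$ both lie in $B_\xi$. Put $m=\lfloor\tau/10\rfloor$ and $d=\tau/m\in[10,20)$. Let $(y_0,z_0)=(y,z)$ and $(y_m,z_m)=(y+\tau\xi,z-\tau\xi)$. For $0<k<m$ choose
\[
y_k\in Y\cap\bigl(y+[kd,kd+5]\,\xi\bigr),\qquad z_k\in Z\cap\bigl(z-[kd,kd+5]\,\xi\bigr).
\]
These segments lie in $Q$ by convexity. In each of the two sequences, consecutive points are at distance between $5$ and $25$. Given $k<m$, we can therefore choose $z^*\in Z$ between $y_k$ and $y_{k+1}$, and $y^*\in Y$ between $z_k$ and $z_{k+1}$. By \eqref{signs},
\[
A(y_k,z^*)\ge\delta,\quad A(y^*,z_k)\ge\delta,\quad A(y_{k+1},z^*)\le-\delta,\quad A(y^*,z_{k+1})\le-\delta.
\]
Apply \eqref{cross} to the first two entries in the direction $\xi$, and to the last two in the direction $-\xi$. This gives
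\[
\max\{A(y_k,z_k),A(y^*,z^*)\}\ge\delta,\qquad\min\{A(y_{k+1},z_{k+1}),A(y^*,z^*)\}\le-\delta.
\]
Consequently $A(y_k,z_k)<\delta$ implies $A(y_{k+1},z_{k+1})\le-\delta$. Since $A(y_0,z_0)<\delta$, induction gives $A(y_m,z_m)\le-\delta$. This contradicts $(y_m,z_m)\in B_\xi$ and proves the claim.

By the claim, the $N$ translates $B_\xi+10k(\xi,-\xi)$, $0\le k<N$, are pairwise disjoint. They lie in a cube of side $12N$. Hence
\[
\operatorname{vol}B_\xi\le12^4N^3\qquad\text{for every }\xi.
\]
On the other hand, for fixed $(y,z)$, the proportion of unit vectors $\xi$ with $|\ip{\alpha(y,z)}\xi|<\delta$ is at least $\frac2\pi\arcsin\mu\ge\frac2\pi\mu$, where $\mu=\min\{1,\delta/M'\}$. Averaging over $\xi$ and using Fubini's theorem, we obtain
\[
\frac2\pi\,\mu\Bigl(\frac{4N^2}3\Bigr)^2\le12^4N^3.
\]
Since $32>9\pi$, it follows that $\mu\le12^4/N<1$. Thus $M'\ge\delta N/12^4=\kappa_0N$.
\end{proof}

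To turn $g$ into p.h. functions, write $x=(v,w)\in\R^{n-1}\times\R$, and regard $g$ as a function on $\R^{n-1}$ that depends on the first two coordinates. Fix a smooth function $\chi:\R^{n-1}\to[0,1]$ with $\chi(v)=1$ for $\|v\|\le1/2$, $\chi(v)=0$ for $\|v\|\ge1$, and $\|\nabla\chi\|\le3$. For a function $f\in C^1(\R^{n-1})$ that vanishes outside the unit ball, put
\[
\hat f(v,w)=wf(v/w)\ \text{ for }w>0,\qquad\hat f(v,w)=0\ \text{ for }w\le0.
\]
The function $\hat f$ is p.h., vanishes outside the cone $\|v\|\le w$, and is $C^1$ away from the origin. Its gradient is constant on rays, and
\begin{equation}\label{grad}
\nabla\hat f(v,1)=\bigl(\nabla f(v),\ f(v)-\ip{\nabla f(v)}v\bigr).
\end{equation}
In particular, if $\|\nabla f\|\le L$, then $|f|\le L$ and $\hat f$ is $3L$-Lipschitz.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$. Denote by $\cP_\omega(\R^n)$ the space of p.h. functions $p$ that are differentiable away from the origin and satisfy $\|\nabla p(x)-\nabla p(z)\|\le C\omega(\|x-z\|)$ for all $x,z\in\Sigma$, with $C$ depending on $p$.

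\begin{theorem}\label{tsmooth}
For $n\ge3$ the following are equivalent:
\begin{itemize}
\item[(i)] $\cP_\omega(\R^n)\subset\cH(\R^n)$;
\item[(ii)] $\cP_\omega(\R^n)\subset\cP_{DC}(\R^n)$;
\item[(iii)] the ratio $\omega(\tau)/\tau$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
That (iii) implies (ii) is well known; we recall the argument. Let $\nabla p$ be $C$-Lipschitz on $\Sigma$, and let $x,z\in\Sigma$. Integrate $\nabla p-\nabla p(z)$ along a shortest arc from $z$ to $x$, whose length is at most $2\|x-z\|$. With Euler's identity $p(z)=\ip{\nabla p(z)}z$ this gives
\[
p(x)-\ip{\nabla p(z)}x\ge-2C\|x-z\|^2=-4C(1-\ip zx),
\]
with equality for $z=x$. Hence $p(x)+4C\|x\|=\max_{z\in\Sigma}\ip{\nabla p(z)+4Cz}x$ is sublinear, and $p\in\cP_{DC}(\R^n)$. By \eqref{chain}, (ii) implies (i).

Now suppose that (iii) fails. By concavity, $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. In the unit ball of $\R^{n-1}$ choose pairwise disjoint balls with centers $v^k$ and radii $r_k$, $k=1,2,\dots$. Choose integers $N_k>12^4$ so large that $\rho_k=r_k/(4N_k)$ satisfies
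\[
2^{-k}N_k\,\omega(\rho_k)=2^{-k-2}r_k\,\frac{\omega(\rho_k)}{\rho_k}\ge k.
\]
Put $\eta_k=2^{-k}\rho_k\omega(\rho_k)$ and
\[
f_k(v)=\eta_k\,\chi\Bigl(\frac{v-v^k}{r_k}\Bigr)g\Bigl(\frac{v-v^k}{\rho_k}\Bigr),\qquad f=\sum_kf_k.
\]
Since $\rho_k\le r_k$, the first and second derivatives of $f_k$ are bounded by $C\eta_k/\rho_k$ and $C\eta_k/\rho_k^2$, with $C$ independent of $k$. So the series converges in $C^1$. By concavity and monotonicity of $\omega$,
\[
\|\nabla f_k(v)-\nabla f_k(v')\|\le2^{1-k}C\,\omega(\rho_k)\min\Bigl\{1,\frac{\|v-v'\|}{\rho_k}\Bigr\}\le2^{1-k}C\,\omega(\|v-v'\|).
\]
Thus $\nabla f$ has modulus of continuity $O(\omega)$, and so does the compactly supported map \eqref{grad}. The map $(v,w)\mapsto v/w$ is Lipschitz on $\Sigma\cap\{w\ge1/2\}$, and $\nabla\hat f=0$ on $\Sigma\cap\{w\le1/\sqrt2\}$. It follows that $\hat f\in\cP_\omega(\R^n)$.

For $u\in[-N_k,N_k]^2$ we have $\|\rho_ku\|<r_k/2$, so $\hat f((v^k,1)+\rho_ku)=\eta_kg(u)$. If $\hat f$ belonged to $\cH_M(\R^n)$, Proposition~\ref{pkey} would give $M\ge\kappa_0N_k\eta_k/\rho_k\ge\kappa_0k$ for every $k$. Hence (i) fails.
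\end{proof}

Taking $\omega(\tau)=\tau\log(1/\tau)$ for small $\tau$, we obtain a p.h. function on $\R^3$ whose gradient is H\"older continuous on $\Sigma$ with every exponent less than $1$, but which has no bounded hereditary saddle representation.

Our last result concerns approximation. Put
\[
E_n(M)=\sup_p\ \inf_{q\in\cH_M(\R^n)}\|p-q\|_C,
\]
where the supremum is over all $1$-Lipschitz p.h. functions on $\R^n$. By Theorem~\ref{tplane}, $E_2(M)=0$ for all $M\ge1$.

\begin{theorem}\label{trate}
There is an absolute constant $\kappa>0$ such that
\[
\frac\kappa M\le E_n(M)\le\frac1{M-3}\qquad\text{for all }n\ge3\text{ and }M\ge4.
\]
The upper bound holds already for families of the form $b_s-c_i$.
\end{theorem}

\begin{proof}
For the upper bound we use a spherical version of the Moreau envelope. Let $p$ be p.h. and $1$-Lipschitz, and put $r=(M-1)/2$. For $y,z\in\Sigma$ let $b_z=(r+p(z))z$ and $c_y=ry$. The family $b_z-c_y$ is bounded by $2r+1=M$ and represents $q(x)=\max_{z\in\Sigma}\ip{b_z}x-r\|x\|$. For $x,z\in\Sigma$ and $d=\|x-z\|$,
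\[
\ip{b_z}x-r=p(z)-\tfrac12(r+p(z))d^2\le p(x)+d-\tfrac12(r-1)d^2\le p(x)+\frac1{M-3}.
\]
For $z=x$ the left side equals $p(x)$. So $0\le q-p\le1/(M-3)$ on $\Sigma$.

For the lower bound, let $N=\lfloor36M/\kappa_0\rfloor+1$, so that $12^4<N\le37M/\kappa_0$. Put
\[
\rho=\frac1{4N},\qquad\eta=\frac\rho{36},\qquad f(v)=\eta\,\chi(v)g(v/\rho).
\]
Since $\|\nabla g\|\le\pi\sqrt{1+\pi^2}<11$, we have $\|\nabla f\|\le\eta(3+11/\rho)\le1/3$. Hence $\hat f$ is $1$-Lipschitz. Suppose that $q\in\cH_M(\R^n)$ and $\|q-\hat f\|_C\le\eta/16$. Let $x_0=(0,1)$. For $u\in[-N,N]^2$, the point $x_0+\rho u$ has norm less than $2$, and $\hat f(x_0+\rho u)=\eta g(u)$. So Proposition~\ref{pkey} applies and gives $M\ge\kappa_0N/36>M$, which is impossible. Therefore
\[
E_n(M)\ge\frac\eta{16}=\frac1{2304N}\ge\frac{\kappa_0}{2304\cdot37\,M}.\qedhere
\]
\end{proof}

\section{Conclusions}

Three of the four representation theorems of \cite{GT}, those for continuous, difference sublinear and piecewise linear functions, remain true when every finite block is required to have the saddle property. The theorem for Lipschitz functions remains true only for $n\le2$, and in the plane it holds with the best possible bound.

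For $n\ge3$, the functions with bounded hereditary representations lie strictly between the difference sublinear and the Lipschitz ones, and they do not form a vector space. Their Clarke subdifferentials are almost everywhere at most one-dimensional. They cover the same smoothness classes $\cP_\omega(\R^n)$ as the families $b_s-c_i$, and give the same worst-case order of approximation. We have not obtained an intrinsic criterion for an individual function to belong to $\cH(\R^n)$ when $n\ge3$.

\end{document}
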